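# EXACT SOLUTIONS OF OJA'S FLOW: UNIVERSALITY FOR INTEGER SPECTRA AND A CLASSIFICATION FOR NONRESONANT SPECTRA

Claude

*Autonomous unpublished manuscript*

### Abstract

Oja's flow is the gradient flow of the generalised Rayleigh quotient of a symmetric matrix $N$ on the $n\times p$ orthonormal frames. Mahony, Helmke and Moore gave its exact solution for $p=1$ and noted that none is known for $p>1$. It is shown that, when $n$ may grow and $N$ may have repeated integer eigenvalues, the flow reproduces every real linear system with a rational skew-symmetric coefficient matrix on a pole-free compact interval. In the same setting, every closed subgroup of $O(p)$ is the compact form of the differential Galois group of some trajectory. When the distinct eigenvalues are rationally independent, this group is computed for every initial condition $X_0$. The trajectory is then elementary exactly when the matrices $X_0^\top N^kX_0$ commute, and solvable by quadratures exactly when they split simultaneously into blocks of size at most two.

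### 1. Introduction

Let $N=N^\top$ be a real $n\times n$ matrix and let $\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}$. Oja's flow [6],

$$\dot X=(I_n-XX^\top)NX,\qquad X(0)=X_0\in \mathrm{St}(p,n),\tag{1}$$

carries almost every initial frame to a basis of a dominant eigenspace of $N$. Mahony, Helmke and Moore [3, Theorem 2.1(iv)] give the solution $e^{tN}x_0/\|e^{tN}x_0\|$ for $p=1$. In [3, Remark 2.2] they point out that for larger $p$ a formula is available only for the projection $XX^\top$. The question considered here is how far their formula can be extended.

Earlier work solves the single-neuron equation (Wyatt and Elfadel [14]) and the Riccati equation for $XX^\top$ (Yan *et al.* [15]). The latter determines $X(t)$ up to a time-varying orthogonal factor. Tsuzuki and Ohki [11, Remark 11] note the difficulty of characterising this factor, and a similar factor is left undetermined in the exact solutions of Dominé *et al.* [1] for linear networks. For a related cubic flow, Yoshizawa [16] observes that it satisfies a linear differential equation. Wang and Lim [13] obtain an impossibility result for a different problem, that of geodesics on $\mathrm{St}(p,n)$. We know of no earlier publication that determines the Galois group of (1).

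In this paper two complementary answers are given. The first concerns the matrices $N=\mathrm{diag}(mI_p,\dots,I_p,0_p)$. Let $W'=F(s)W$, $W(0)=I_p$, where $F$ is real, rational, skew-symmetric and without poles in $[-1,1]$. For all large even $m$, some solution of (1) equals $W(\tanh t)$ up to a factor rational in $e^t$, and its limiting basis is $W(1)$. A general formula for (1) would therefore solve all such systems. Moreover, every closed subgroup of $O(p)$ occurs as the compact form of a Galois group.

The second answer concerns matrices whose distinct eigenvalues are linearly independent over $\mathbb Q$, with arbitrary multiplicities. For every $X_0$, with no genericity assumption, the compact form is the closed group generated by the reflections in the eigenspaces of the matrices $X_0^\top f(N)X_0$, where $f$ runs over the real polynomials. This identifies all elementary trajectories and all trajectories solvable by quadratures for such $N$. No classification is claimed for a fixed resonant matrix.

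Four further sections follow. Section 2 attaches a compact group to each trajectory. Section 3 contains the universality construction, and Section 4 computes the group for independent eigenvalues. Section 5 derives the classification of exact solutions.

### 2. The Galois group of a trajectory

In this section (1) is reduced to a linear system. The facts used from differential Galois theory are in van der Put and Singer [7, Chapters 1 and 5].

Write $N=\sum_{j=1}^q\mu_jP_j$, with distinct eigenvalues $\mu_j$ and eigenprojections $P_j$. Set

$$A_j=X_0^\top P_jX_0,\qquad M=X_0^\top e^{2tN}X_0=\sum_{j=1}^q e^{2\mu_jt}A_j .$$

The $A_j$ are positive semi-definite and sum to $I_p$. Their real span $\mathcal A$ is also the span of the matrices $X_0^\top N^kX_0$, $k\ge0$.

LEMMA 2.1. *The solution of (1) is $X=e^{tN}X_0C$, where*

$$\dot C=-\tfrac12M^{-1}\dot MC,\qquad C(0)=I_p.\tag{2}$$

*Moreover $C^\top MC=I_p$.*

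PROOF. By (2) the derivative of $C^\top MC$ vanishes, so $CC^\top=M^{-1}$. For $X=e^{tN}X_0C$ one has $X^\top NX=\frac12C^\top\dot MC$. Hence $XX^\top NX=-e^{tN}X_0\dot C$, which gives (1). ∎

Equation (2) is a real form of Uhlmann's parallel transport [12] along the curve $M$.

Call $X$ *solvable by quadratures* if its entries lie in a field obtained from $\mathbb C(t)$ by finitely many adjunctions of algebraic functions, integrals and exponentials of integrals. Call it *elementary* if algebraic functions, exponentials and logarithms suffice. All these fields consist of functions meromorphic near some real point. Since $C=X_0^\top e^{-tN}X$, either property holds for $X$ if and only if it holds for $C$.

Let $K=\mathbb C(e^{2\mu_1t},\dots,e^{2\mu_qt})$ and let $L$ be generated over $K$ by the entries of $C$. Each differential automorphism of $L$ over $K$ has the form $C\mapsto Cg$, and the matrices $g$ form an algebraic group $\mathcal G$. Its fixed field is $K$, and its dimension is the transcendence degree of $L$ over $K$. Its identity component is solvable if and only if $C$ is solvable by quadratures.

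Since $CC^\top$ has entries in $K$, one has $\mathcal G\subseteq O(p,\mathbb C)$. The *group of the trajectory* is the compact group

$$\Gamma=\mathcal G\cap O(p),$$

where $O(p)$ is the real orthogonal group.

LEMMA 2.2. *The group $\mathcal G$ is the complexification of $\Gamma$, and the following hold.*

- (i) *A tensor $\tau\in(\mathbb R^p)^{\otimes k}$ is fixed by $\Gamma$ if and only if $C^{\otimes k}\tau$ has entries in $K$.*
- (ii) *$X$ is solvable by quadratures if and only if the Lie algebra of $\Gamma$ is abelian.*

PROOF. The map $f(t)\mapsto\overline{f(\bar t)}$ preserves $K$, fixes $C$ and commutes with differentiation. Thus $g\in\mathcal G$ implies $\bar g\in\mathcal G$, and so $\bar g^\top=\bar g^{-1}\in\mathcal G$. A complex algebraic group closed under conjugate transposition is the complexification of its unitary subgroup, which is Zariski dense in it [4]. Here that subgroup is $\Gamma$. Part (i) follows because $\mathcal G$ has fixed field $K$. Part (ii) follows because a compact connected solvable Lie group is abelian. ∎

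A closed subgroup $H\subseteq O(p)$ is the stabiliser of its fixed tensors. Indeed, for $g\notin H$ one may separate $H$ from $gH$ by a polynomial and average it over right translations by $H$. Thus part (i) determines $\Gamma$.

### 3. Universality for integer spectra

In this section prescribed linear systems are embedded in (1). Call the $p\times p$ system

$$W'=F(s)W,\qquad W(0)=I_p,\tag{3}$$

*conservative* if $F$ is real and rational, has no poles in $[-1,1]$, and $WW^\top$ is rational. The last condition holds whenever $F$ is skew-symmetric.

Narasimhan and Ramanan [5] showed that the canonical connections over Grassmannians are universal when arbitrary maps are allowed. Here the curve must be the span of $e^{tN}X_0$. The first step towards meeting this constraint is to bring (3) to the form (2).

LEMMA 3.1. *Let (3) be conservative. There is a real rational matrix $G$, finite and invertible on $[-1,1]$, such that $B=W^{-1}G$ has the following properties: $B(0)=I_p$, the matrix $B^\top B'$ is symmetric, and $S=B^\top B$ is a polynomial.*

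PROOF. Let $\mathcal R$ be the ring of real rational functions without poles in $[-1,1]$, and let $\mathcal M=W^{-1}\mathcal R^p$. This module is closed under differentiation. Inner products of its elements lie in $\mathcal R$, since $(WW^\top)^{-1}$ has entries in $\mathcal R$.

We construct matrices $B_k$ with $k$ columns in $\mathcal M$ such that $B_k^\top B_k'$ is symmetric. At every $s\in[-1,1]$ their columns will span the same space as the first $k$ columns of $W^{-1}$. Take $B_1$ to be the first column of $W^{-1}$.

Given $B_k$, the matrix $S_k=B_k^\top B_k$ is invertible over $\mathcal R$. Hence the component $y$ of column $k+1$ of $W^{-1}$ orthogonal to $B_k$ lies in $\mathcal M$, and it vanishes nowhere. For a vector function $u$ and a scalar function $h$, put $b=B_ku+hy$. Since $(B_k')^\top y=-B_k^\top y'$,

$$B_k^\top b'-(B_k')^\top b=S_ku'+2hB_k^\top y'.\tag{4}$$

Let $h$ be the least common denominator of the entries of $S_k^{-1}B_k^\top y'$. It has no zero in $[-1,1]$. The equation $u'=-2hS_k^{-1}B_k^\top y'$ has a polynomial solution, for which (4) vanishes. Then $B_{k+1}=(B_k,b)$ has the required properties.

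Finally, multiply $B_p$ by the least common denominator of the entries of $S_p$, and then on the right by the constant matrix that makes its value at $0$ equal to $I_p$. Both operations preserve the symmetry condition. ∎

**THEOREM 3.2.** *Let (3) be conservative. For every sufficiently large even $m$, with $n=(m+1)p$ and*

$$N=\mathrm{diag}\bigl(mI_p,(m-1)I_p,\dots,I_p,0_p\bigr),\tag{5}$$

*there is $X_0\in\mathrm{St}(p,n)$ with the following properties.*

- (i) *The solution of (1) is $X(t)=Z(t)W(\tanh t)$, where $Z$ is rational in $e^t$ and has rank $p$ for all real $t$.*
- (ii) *The group $\mathcal G$ is the Galois group of (3) over $\mathbb C(s)$.*
- (iii) *If $F$ is skew-symmetric, then $X(t)\to\begin{pmatrix}W(1)\\0\end{pmatrix}$ as $t\to\infty$.*

PROOF. Take $G$, $B$ and $S$ from Lemma 3.1. Since $S'=2B^\top B'$,

$$(B^{-1})'=-\tfrac12S^{-1}S'B^{-1}.\tag{6}$$

The next step is the positivity argument of Bernstein and Pólya (see [9] for matrix polynomials). Put $x=(1+s)/2$ and write $S=\sum_lH_lx^l$. For $m\ge\deg S$,

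$$S=\sum_{j=0}^m\binom mjx^j(1-x)^{m-j}D_j,\qquad D_j=\sum_l\frac{\binom jl}{\binom ml}H_l .$$

Uniformly in $j$, the matrix $D_j$ differs by $O(1/m)$ from the value of $S$ at $x=j/m$. As $S$ is positive definite on a compact interval, all the $D_j$ are positive definite for large $m$.

Choose $p\times p$ matrices $L_j$ with $L_j^\top L_j=2^{-m}\binom mjD_j$, and stack $L_m,\dots,L_0$ to form $X_0$. For $s=\tanh t$ one has $x=e^{2t}/(1+e^{2t})$, and therefore

$$M=\sum_je^{2jt}L_j^\top L_j=\Bigl(\frac{1+e^{2t}}2\Bigr)^mS(\tanh t).$$

Setting $t=0$ shows that $X_0\in\mathrm{St}(p,n)$. By (6), the solution of (2) is

$$C=\Bigl(\frac2{1+e^{2t}}\Bigr)^{m/2}G(\tanh t)^{-1}W(\tanh t).$$

Lemma 2.1 gives (i), and (ii) follows since $K=\mathbb C(e^{2t})=\mathbb C(s)$.

If $F$ is skew-symmetric, then $W$ is orthogonal and $D_m=G(1)^\top G(1)$. One may then choose $L_m=2^{-m/2}G(1)$. The top block of $e^{tN}X_0C$ tends to $W(1)$ and the other blocks tend to zero, which proves (iii). ∎

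The construction of $X_0$ uses only the rational matrices $F$ and $WW^\top$, so (3) need not be solved first. For $p=3$ the theorem covers the precession equation $w'=a(s)\times w$ for every real rational field $a$ without poles in $[-1,1]$.

As a small example, let $W$ be a plane rotation through $s/2$. One can take $G=\begin{pmatrix}1&s\\0&1\end{pmatrix}$ and $m=2$. Here $D_1$ has rank one, and deleting a zero row gives

$$N=\mathrm{diag}(2,2,1,0,0),\qquad X_0^\top=\frac12\begin{pmatrix}1&0&\sqrt2&1&0\\1&1&0&-1&1\end{pmatrix}.$$

With $s=\tanh t$, the solution is

$$X(t)=\frac{2e^{tN}X_0}{1+e^{2t}}\begin{pmatrix}1&-s\\0&1\end{pmatrix}\begin{pmatrix}\cos\frac s2&\sin\frac s2\\-\sin\frac s2&\cos\frac s2\end{pmatrix}.\tag{7}$$

The next proof combines Theorem 3.2 with the method of Tretkoff and Tretkoff [10] for the inverse Galois problem. Descent to the real numbers in that problem was carried out by Dyckerhoff [2].

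**THEOREM 3.3.** *Every closed subgroup $H\subseteq O(p)$ is the group of a trajectory of (1), for some $N$ of the form (5).*

PROOF. Choose $g_1,\dots,g_r$ generating a dense subgroup of $H$. Let $\Sigma$ consist of $r$ points of the open upper half-plane and their conjugates. The fundamental group of $\mathbb C\setminus\Sigma$ at $0$ is free on loops $\gamma_1,\dots,\gamma_r$ around the upper points and their mirror images $\bar\gamma_1,\dots,\bar\gamma_r$.

Every representation of this group is the monodromy of a rational system with regular singularities confined to $\Sigma\cup\{\infty\}$. The Galois group of such a system is the Zariski closure of its monodromy group [7, Chapter 5]. Thus there is a fundamental matrix $Y$ that continues to $Yg_l$ along both $\gamma_l$ and $\bar\gamma_l$. After multiplication on the left by a constant, $Y(0)=I_p$.

Since the $g_l$ are real, $Y^*(s)=\overline{Y(\bar s)}$ has the same monodromy. Put $W=(Y+Y^*)/2$. The matrices $WY^{-1}$ and $WW^\top$ are single-valued with moderate growth, hence rational. It follows that $W'W^{-1}$ is rational, real and finite at $0$, and that $W$ has the same Galois group as $Y$.

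For small $\varepsilon>0$, the matrix $W(\varepsilon s)$ therefore solves a conservative system whose Galois group is the Zariski closure of $H$. This closure meets $O(p)$ in $H$, because $H$ is the stabiliser of its fixed tensors. Apply Theorem 3.2(ii). ∎

### 4. The group for independent eigenvalues

In this section $\mu_1,\dots,\mu_q$ are assumed to be linearly independent over $\mathbb Q$. Put $\nu_j=2\mu_j$. The functions $z_j=e^{\nu_jt}$ are algebraically independent, so $K$ is the field $\mathbb C(z_1,\dots,z_q)$ with derivation

$$\partial=\sum_j\nu_jz_j\frac{\partial}{\partial z_j}.$$

Regard $M(z)=\sum z_jA_j$ and $\Delta=\det M$ as functions of $q$ independent variables. With $\mathbf 1=(1,\dots,1)$ one has $M(z+x\mathbf 1)=M(z)+xI_p$.

The derivation $\partial$ multiplies distinct monomials by distinct numbers and does not raise degrees. Hence an irreducible polynomial $f$ that is not a multiple of a variable does not divide $\partial f$. In particular, *$\partial$ increases by one the order of any pole along such an $f$.*

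Let $\Gamma_0\subseteq O(p)$ be the closed group generated by all matrices $I_p-2E$, where $E$ is the orthogonal projection onto an eigenspace of an element of $\mathcal A$. It will be shown that $\Gamma=\Gamma_0$ by comparing fixed tensors. For a matrix $U$, let $U^{[k]}$ be the sum of the actions of $U$ on the $k$ factors of $(\mathbb R^p)^{\otimes k}$. Then $T=C^{\otimes k}\tau$ solves

$$\dot T=-\tfrac12(M^{-1}\dot M)^{[k]}T.\tag{8}$$

**4.1. Eigenprojections** Let $d$ be the degree in $x$ of the square-free part of $\det(xI_p-M(z))$. Call $z\in\mathbb R^q$ *regular* if $M(z)$ has $d$ distinct eigenvalues. The regular points form the complement of a proper algebraic set, invariant under translation along $\mathbf 1$. Near a regular point

$$M=\sum_{i=1}^dm_iE_i,\qquad E_i=\prod_{j\ne i}\frac{M-m_jI_p}{m_i-m_j},$$

with $m_i$ and $E_i$ analytic. Any rational expression in $z,m_1,\dots,m_d$ that is symmetric in the $m_i$ is a rational function of $z$.

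LEMMA 4.1. *Along any smooth curve of regular points the following hold.*

- (i) *$E_i\dot ME_i=\dot m_iE_i$, and $E_i\dot ME_j=(m_j-m_i)E_i\dot E_j$ for $i\neq j$.*
- (ii) *For $i\ne j$, the matrix $\Omega_{ij}=E_i\dot E_j+E_j\dot E_i$ lies in the Lie algebra of $\Gamma_0$.*
- (iii) *Suppose $\Delta\ne0$ on the curve, and put $b_i=|m_i|^{1/2}$ and $B=\sum b_iE_i$. Then $T$ solves (8) if and only if $Y=B^{\otimes k}T$ solves $\dot Y=\Theta^{[k]}Y$, where*

$$\Theta=\sum_{i\ne j}\Bigl(1-\frac{b_i}{2b_j}-\operatorname{sign}(m_im_j)\frac{b_j}{2b_i}\Bigr)E_i\dot E_j.\tag{9}$$

PROOF. Part (i) follows on differentiating $ME_j=m_jE_j$ and multiplying on the left by $E_i$.

For (ii), the matrices $R_i=I_p-2E_i$ form a curve in $\Gamma_0$. Its Lie algebra therefore contains $R_i\dot R_i=-2\sum_{l\ne i}\Omega_{il}$. Since $E_i\dot E_l=E_i\dot E_lE_l$ for $i\ne l$, conjugation by $R_j$ changes the sign of the term $\Omega_{ij}$ and of no other. Subtracting gives (ii).

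For (iii), substitution gives $\Theta=\dot BB^{-1}-\frac12BM^{-1}\dot MB^{-1}$. Apply (i) and the same identities for $B$. The diagonal blocks cancel and the others give (9). ∎

**4.2. Rational tensors** The next lemma is the main step. It shows that a rational tensor transported along the single vector field $\partial$ is also transported along the lines parallel to $\mathbf 1$, where the transport is explicit.

For a multi-index $\alpha=(i_1,\dots,i_k)$, write $E_\alpha=E_{i_1}\otimes\dots\otimes E_{i_k}$ and $m_\alpha=m_{i_1}\cdots m_{i_k}$.

LEMMA 4.2. *Let $\tau$ be real and suppose that $T=C^{\otimes k}\tau$ has entries in $K$. Then*

$$T(z)=\bigl(M(z)^{-1/2}\bigr)^{\otimes k}\tau$$

*on the whole positive orthant $z_1,\dots,z_q>0$.*

PROOF. The rational function $T$ has real coefficients. Equation (8), with $\partial$ as the derivative, and the relation $T^\top M^{\otimes k}T=\|\tau\|^2$ are identities in $z$. Comparing pole orders in (8) shows that $T$ has poles only along factors of

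$$\Pi=z_1\cdots z_q\Delta .$$

At regular points with $\Pi\neq0$ define

$$\phi_\alpha=m_\alpha\,T^\top E_\alpha T,\qquad \psi=\sum_\alpha\phi_\alpha^2 .$$

By symmetry $\psi$ is rational, say $\psi=\psi_1/\psi_2$ in lowest terms. On the positive orthant the $\phi_\alpha$ are nonnegative and sum to $\|\tau\|^2$, so $\psi$ is bounded there.

Two facts about the lines $w+x\mathbf 1$, with $w$ real, are used below. First, all zeros of $\Pi$ on such a line are real, since $M(w)$ is symmetric. Second, for a dense set of $w$ the line is regular and misses any prescribed algebraic set of codimension two.

*Step 1: $\psi_2$ and $\Pi$ have no common factor.* If $z_j$ divided $\psi_2$, then $\psi$ would be unbounded near a point of the corresponding face of the orthant at which $\psi_1\ne0$. So suppose that $\psi_2$ is divisible by an irreducible factor $f$ of $\Delta$ that is not a multiple of a variable.

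The polynomial $f$ is homogeneous and $f(\mathbf 1)\ne0$, so it has a zero on every line $w+x\mathbf 1$. By the two facts above, $f$ has a real regular zero $z^0$ at which $\psi_1$, $\partial f$ and the other irreducible factors of $\Pi$ are all nonzero.

Exactly one eigenvalue $m_i$ vanishes at $z^0$. Its derivative along $\mathbf 1$ is $1$, and near $z^0$ the polynomial $f$ vanishes on the smooth hypersurface $m_i=0$. Thus $df$ is a multiple of $dm_i$ at $z^0$, and so $\partial m_i(z^0)\neq0$.

Along the curve $z_j(t)=z_j^0e^{\nu_jt}$, the eigenvalue $m_i$ therefore has a simple zero at $t=0$. By (9), $\Theta=O(|t|^{-1/2})$, which is integrable. Gronwall's inequality shows that $Y=B^{\otimes k}T$ is bounded as $t\downarrow0$. Since $\|Y\|^2=\sum|\phi_\alpha|$, the function $\psi$ is bounded as well. This contradicts $\psi_2(z^0)=0\ne\psi_1(z^0)$.

*Step 2: restriction to lines.* By Step 1, for a dense set of real $w$ the line $w+x\mathbf 1$ is regular and misses $\{\psi_2=\Pi=0\}$. On this line the $E_i$ are constant and $m_i=m_i(w)+x$.

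Let $u$ be any coordinate of $E_\alpha T$. Then $m_\alpha u^2$ is a rational function of $x$, whose poles can lie only at the real zeros of $\Pi$. Near those zeros $|m_\alpha u^2|\le\psi^{1/2}$ is bounded for real $x$, so $m_\alpha u^2$ is a polynomial. It is bounded as $x\to+\infty$, because the line enters the positive orthant. Hence it is constant.

It follows that $Y=(M^{1/2})^{\otimes k}T$ is constant on the part of the line in the orthant. By continuity,

$$Y(z+x\mathbf 1)=Y(z)\qquad\text{for all positive } z \text{ and } x\ge0.\tag{10}$$

*Step 3: homogeneity.* By (10), $Y(c\mathbf 1)=Y(\mathbf 1)=\tau$ for all $c>0$. Along $z_j=e^{\nu_jt}$, the functions $c^{k/2}T(cz)$ and $T(z)$ thus solve (8) with the same initial value. They agree in $K$, so $Y(cz)=Y(z)$. Now (10) gives $Y(z)=Y(\mathbf 1+z/x)$ for $x>0$, and letting $x\to\infty$ gives $Y(z)=\tau$. ∎

**THEOREM 4.3.** *Suppose that the distinct eigenvalues of $N$ are linearly independent over $\mathbb Q$. Then $\Gamma=\Gamma_0$ for every $X_0\in\mathrm{St}(p,n)$.*

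PROOF. Call $\alpha$ *even* if each index occurs in it an even number of times. Given the eigenprojections $E_i$ of any symmetric matrix, $\tau$ is fixed by all the $I_p-2E_i$ if and only if $E_\alpha\tau=0$ whenever $\alpha$ is not even.

Let $\tau$ be fixed by $\Gamma$, and let $M(w)=\sum a_iE_i$ be the spectral decomposition of any element of $\mathcal A$. By Lemmas 2.2 and 4.2, the function

$$T(w+x\mathbf 1)=\sum_\alpha\prod_{l=1}^k(a_{i_l}+x)^{-1/2}\,E_\alpha\tau$$

is rational in $x$ for large $x$. Applying $E_\alpha$ shows that $E_\alpha\tau=0$ unless $\alpha$ is even. Thus $\Gamma_0$ fixes $\tau$.

Conversely, let $\tau$ be fixed by $\Gamma_0$. At regular points of the orthant,

$$T=(M^{-1/2})^{\otimes k}\tau=\sum_{\alpha\text{ even}}m_\alpha^{-1/2}E_\alpha\tau$$

is a symmetric rational expression in the $m_i$, and hence is rational in $z$. The curve $z_j=e^{\nu_jt}$ is regular except at isolated times. On it all $m_i$ are positive, so (9) is a linear combination of the $\Omega_{ij}$. By Lemma 4.1, $\Theta^{[k]}\tau=0$ and $T$ solves (8). Its initial value is $\tau$, so $C^{\otimes k}\tau=T$ has entries in $K$, and $\Gamma$ fixes $\tau$.

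The two closed groups have the same fixed tensors and are therefore equal. ∎

### 5. Classification of exact solutions

In this section Theorem 4.3 is turned into a test on the initial condition. Call $N$ *nonresonant* if $\mu_2-\mu_1,\dots,\mu_q-\mu_1$ are linearly independent over $\mathbb Q$. Almost every symmetric matrix has this property.

Adding $cI_n$ to $N$ changes neither (1) nor the $A_j$. For nonresonant $N$, all but countably many such shifts make the eigenvalues themselves independent, so Section 4 applies.

Let $\beta$ be the least integer such that, in some orthonormal basis of $\mathbb R^p$, all elements of $\mathcal A$ have a common block diagonal form with blocks of size at most $\beta$. Equation (2) splits along these blocks.

**THEOREM 5.1.** *Let $N$ be nonresonant and let $X_0\in\mathrm{St}(p,n)$ be arbitrary.*

- (i) *The solution of (1) is solvable by quadratures if and only if $\beta\le2$.*
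- (ii) *It is elementary if and only if $\beta=1$. In that case $X(t)=e^{tN}X_0(X_0^\top e^{2tN}X_0)^{-1/2}$.*

PROOF. *Sufficiency.* On a block of size one, $C=M^{-1/2}$. On a block of size two, let $M$, $C$, $A_j$ and $\Delta=\det M$ refer to that block, and put

$$u=\frac{M_{12}}{M_{11}},\qquad v=\frac{\sqrt\Delta}{M_{11}},\qquad G=\sqrt{M_{11}}\begin{pmatrix}1&u\\0&v\end{pmatrix}.$$

Then $M=G^\top G$. By (2), $GC$ solves the linear system whose coefficient is the skew-symmetric part of $\dot GG^{-1}$. Hence

$$C=G^{-1}\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad\theta=\frac12\int_0^t\frac{\dot u}{v}\,dt.\tag{11}$$

These formulae hold for every $N$.

*Necessity in (i).* By Lemma 2.2 and Theorem 4.3, the Lie algebra of $\Gamma_0$ is abelian. Fix a regular point and apply Lemma 4.1 to the straight lines through it. For each $A\in\mathcal A$ the block $E_iAE_i$ is a multiple of $E_i$, and the skew-symmetric matrices

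$$\Omega=E_iAE_j-E_jAE_i,\qquad i\ne j,\quad A\in\mathcal A,$$

lie in that Lie algebra. They therefore commute. Together with the $E_l$, they generate an associative algebra containing $\mathcal A$.

If $\Omega$ and $\Omega'$ belong to different pairs $\{i,j\}$, then $\Omega\Omega'$ and $\Omega'\Omega$ have no nonzero block in common, so both vanish. If they belong to the same pair, then $\Omega\Omega'$ is block diagonal. Thus the products $\Omega\Omega'$ and the $E_l$ are commuting symmetric matrices. Let $x$ be a common eigenvector.

If $\Omega x=0$ for all $\Omega$, the line through $x$ is invariant under the algebra. Otherwise choose $\Omega$ with $y=\Omega x\ne0$, so that $\Omega^2x=-cx$ with $c>0$. For every $\Omega'$,

$$\Omega'y\in\mathbb Rx,\qquad\Omega'x=-c^{-1}\Omega\,\Omega'y\in\mathbb Ry .$$

Each of $x$ and $y$ lies in the range of some $E_l$, so their span is invariant. Repeating the argument in the orthogonal complement gives $\beta\le2$.

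*Necessity in (ii).* By (i), it suffices to rule out a block of size two on which the $A_j$ do not commute. On such a block they span all symmetric $2\times2$ matrices, because their span contains $I_2$. Renumber them so that $A_1,A_2,A_3$ are independent. The quadratic form $\Delta=\sum_{i,j}d_{ij}z_iz_j$, with $d_{ij}=d_{ji}$, has rank three and is irreducible.

If $X$ is elementary, so is $\theta$ in (11). Liouville's theorem [8] then gives

$$\frac{\partial u}{v}=\partial h_0+\sum_lc_l\frac{\partial h_l}{h_l},\qquad h_l\in K(\sqrt\Delta),\quad c_l\in\mathbb C.$$

The derivation $\partial_1=z_1\,\partial/\partial z_1$ commutes with $\partial$. So $g=\partial_1u/v-\partial_1h_0-\sum c_l\,\partial_1h_l/h_l$ satisfies

$$\partial g=\frac{\partial u\,\partial_1v-\partial_1u\,\partial v}{v^2}=\frac{D}{2\Delta^{3/2}},\qquad D=\det[M,\partial M,\partial_1M].$$

Here a symmetric matrix is identified with the vector of its $(1,1)$, $(1,2)$ and $(2,2)$ entries, so that $M=M_{11}(1,u,u^2+v^2)$. Expanding,

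$$D=z_1\sum_{i<j}(\nu_j-\nu_i)z_iz_j\det[A_i,A_j,A_1].$$

Thus $D$ contains $z_1z_2z_3$ with nonzero coefficient, and no monomial with a repeated variable. Writing $g=g_0+P/(2\sqrt\Delta)$ with $g_0,P\in K$ yields

$$\Delta\,\partial P-\tfrac12P\,\partial\Delta=D.\tag{12}$$

A pole of $P$ along an irreducible polynomial other than $\Delta$ or a variable would give the left side a pole. So would a pole of order $e$ along $\Delta$, where the leading term acquires the factor $-(e+\frac12)\partial\Delta$. Hence $P$ is a Laurent polynomial.

Suppose that its part $P_*$ of lowest degree in $z_j$ has negative degree, and put $\Delta_*=\Delta|_{z_j=0}\neq0$. The lowest terms of (12) give $\partial(P_*^2/\Delta_*)=0$, which is impossible for a nonconstant element of $K$. So $P$ is a polynomial, and its linear part $\sum p_jz_j$ also solves (12).

The coefficients of $z_i^2z_j$ and $z_iz_j^2$ in (12) now give

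$$d_{ii}p_j=d_{ij}p_i,\qquad d_{jj}p_i=d_{ij}p_j\qquad(i\ne j).$$

For distinct $i,j\le3$, the matrices $A_i,A_j$ are independent and semi-definite, so $A_i+A_j$ is definite. Simultaneous diagonalisation by congruence shows that $\det(xA_i+yA_j)$ has two non-proportional linear factors. Hence $d_{ij}^2\ne d_{ii}d_{jj}$, and $p_1=p_2=p_3=0$. The left side of (12) then has no term in $z_1z_2z_3$, a contradiction. ∎

When the eigenvalues are simple, the group can be read from a graph. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $N$ and put $x_j=X_0^\top v_j$. Take the nonzero $x_j$ as vertices, joining $x_i$ to $x_j$ when $x_i^\top x_j\ne0$. The connected components span mutually orthogonal subspaces $U_1,\dots,U_r$ with sum $\mathbb R^p$.

COROLLARY 5.2. *If the $n$ eigenvalues of $N$ are linearly independent over $\mathbb Q$, then*

$$\Gamma=O(U_1)\times\dots\times O(U_r)$$

*for every $X_0$. In particular, $L$ has transcendence degree $\sum_l\binom{\dim U_l}{2}$ over $K$.*

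PROOF. Here $A_j=x_jx_j^\top$. By Theorem 4.3, $\Gamma$ preserves each $U_l$ and contains the reflection along each $x_j\neq0$.

Let $x_i,x_j$ be adjacent. For small $\varepsilon$, the group $\Gamma$ contains the reflection along the leading eigenvector of $A_i+\varepsilon A_j$. Differentiating at $\varepsilon=0$ shows that $x_i\wedge x_j=x_ix_j^\top-x_jx_i^\top$ lies in its Lie algebra.

Suppose that $\Gamma\supseteq O(U)$ for a subspace $U$ containing $x_i$, and let $y$ be the component of $x_j$ orthogonal to $U$. The Lie algebra contains $x_i\wedge y$, and by conjugation it contains $U\wedge y$. Thus $\Gamma\supseteq O(U+\mathbb Rx_j)$. Induction along each component completes the proof. ∎

For example, take

$$N=\mathrm{diag}(\sqrt5,\sqrt3,\sqrt2,1),\qquad X_0=\frac12\begin{pmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.$$

Any two rows of $X_0$ have inner product $-\frac14$. Hence $\Gamma=O(3)$, and this trajectory is not solvable by quadratures.

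REMARK 5.3. Nonresonance cannot be dropped from either part of Theorem 5.1. The solution (7) is elementary although $\beta=2$. More generally, apply Theorem 3.3 to a finite irreducible subgroup of $O(p)$, such as the signed permutations. The resulting trajectory is algebraic in $e^t$. Yet $\beta=p$, since a splitting of the $A_j$ would split $C$ and hence $\Gamma$.
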